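# Sharp Safety Margins for Markov Decision Processes with Random Transition Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Varagapriya, Singh and Lisser approximate a joint chance-constrained Markov decision process (JCCMDP) whose transition probabilities equal their means $\mu$ plus random perturbations $\zeta$. In their experiments $\zeta\ge-\eta\mu$, and the gap between their bounds grows with $\eta$ and with the horizon $H=1/(1-\alpha)$, where $\alpha$ is the discount factor. We ask how much of this growth is unavoidable. We determine, up to absolute constants, the smallest margin that covers the deviation of a normalized discounted cost with probability $1-\delta$, uniformly over all finite models and stationary policies. For independent rows it is $\min\{1,\eta H,\eta H^{1/3}\delta^{-2/3}\}$, whereas the existing approximations pay order $\eta H$. If $|\zeta|\le\eta\mu$, the exponent $1/3$ improves to $1/4$. Birth-and-death chains in a random environment attain both exponents. We also control all costs at once, including costs that depend on the perturbations. The orders then become $\eta(H\ln|S|)^{1/3}$ and $\eta(H\ln|S|)^{1/4}$, and these are sharp over a wide range of sizes of the state space $S$. As a consequence, two linear programs bracket the JCCMDP problem with margins of optimal order in $\eta$, $H$ and $\delta$.

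**Keywords:** Chance-constrained optimization, Constrained Markov decision process, Perturbation bounds, Random environment.

## 1 Introduction

Consider a Markov decision process (MDP) with a finite state space $S$, finite action sets $A(s)$, initial distribution $\gamma$ and discount factor $\alpha\in(0,1)$. Put $H=1/(1-\alpha)$. Under a policy $f$, a running cost $c$ yields the normalized discounted cost
$$(1-\alpha)\sum_{t\ge0}\alpha^t\,\mathbb E^f_\gamma\, c(\mathbb X_t,\mathbb A_t).$$
With known transition probabilities, minimizing one such cost under bounds on $K$ others is a linear programming (LP) problem over occupation measures [2].

Delage and Mannor [3] used chance constraints to handle random parameters in an MDP. Varagapriya et al. [1] treated the constrained problem in which the costs and the transition probabilities are both random. They write the latter as $\mu+\zeta$, where $\zeta$ has mean zero and is drawn once. Their Hoeffding and Bernstein approximations assume that the rows of $\zeta$ are independent, and their experiments use the box $-\eta\mu\le\zeta\le\eta(1-\mu)$. On this box, their upper bound programs add at least $\alpha^2\eta H$ times the range of the cost (see Section 5.2). They therefore become uninformative when $\eta$ is of order $1-\alpha$. This suggests the following question.

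*How large must the margin be, as a function of $\eta$, $\alpha$ and the probability level, and how much does the independence of the rows reduce it?*

For deterministic errors of size $\eta$ in total variation, the simulation lemma of Kearns and Singh [4] gives order $\eta H$, and Lobel and Parr [5] found its exact form. Mannor et al. [6] derived second-order approximations to the bias and variance caused by random errors. The total variance method of Lattimore and Hutter [7] and Azar et al. [8] replaces $H$ by $\sqrt H$, which is optimal for rows estimated from samples [8]. Such rows can miss a rare transition altogether, and the box of [1] rules this out.

A separate literature bounds the perturbation of a stationary distribution. O'Cinneide [9] showed that relative errors $\eta$ in the transition probabilities cause a relative error of order $\eta|S|$. Thiede et al. [10] refined this result using hitting probabilities. Kenter [11] proved concentration for random directed graphs under conditions on the degrees and the spectrum. To our knowledge, no bound of order below $\sqrt H$ was known for arbitrary chains with arbitrarily many states.

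Our contributions are the following.

1. We determine the optimal margin for a cost with values in $[0,1]$ under four sets of assumptions (Table 1). For fixed $\delta$, the tolerable size of $\eta$ is $H^{-1}$ or $H^{-1/2}$ without independence, and $H^{-1/3}$ or $H^{-1/4}$ with it. The main result is the right column. The upper bounds in the left column follow from known methods.
2. We bound the total variation distance between the random and the nominal occupation measures, which controls any number of costs jointly. The price is a factor $(\ln|S|)^{1/3}$ or $(\ln|S|)^{1/4}$, plus an additive term in the first case. We show that these factors are necessary.
3. We derive upper and lower bound LP approximations of the JCCMDP problem, with no assumption on the dependence between costs and transition probabilities.

**Table 1.** Optimal margin at level $1-\delta$, up to absolute constants, for $\eta\in(0,1]$, $\alpha\in[\frac12,1)$ and $\delta\in(0,\frac18]$.

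| | Arbitrary dependence | Independent rows |
|---|---|---|
| $\zeta\ge-\eta\mu$ | $\min\{1,\ \eta H,\ \eta\sqrt{H/\delta}+\eta^2H^2\}$ | $\min\{1,\ \eta H,\ \eta H^{1/3}\delta^{-2/3}\}$ |
| $\lvert\zeta\rvert\le\eta\mu$ | $\min\{1,\ \eta\sqrt H\}$ | $\min\{1,\ \eta\sqrt H,\ \eta H^{1/4}\sqrt{\ln(2/\delta)}\}$ |

Section 2 gives the model and the tools. Section 3 proves Table 1, and Section 4 treats all costs simultaneously. Section 5 contains the LP approximations, and Section 6 concludes.

## 2 Joint chance-constrained Markov decision processes

Let $|S|\ge2$ and $L=\ln|S|$. The random transition probabilities are $\tilde p(s'|s,a)=\mu(s'|s,a)+\zeta(s'|s,a)$, with $\mathbb E\zeta=0$. For $f$ in the set $F_S$ of stationary policies, let $\tilde C(f)$ and $\tilde D^k(f)$ be the normalized discounted costs generated by $\tilde p$ and by random running costs $\tilde c$ and $\tilde d^k$, $k=1,\dots,K$. The problem of [1, Section 4] is
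$$
z^*=\inf_{z,\ f\in F_S}\Big\{z:\ \mathbb P\big(\tilde C(f)\le z\big)\ge p_0,\ \ \mathbb P\big(\tilde D^k(f)\le\xi_k\ \ \forall k\big)\ge p_1\Big\}.\tag{1}
$$
Our results use the following conditions in different combinations.

**Assumption 1.** Let $\eta\in(0,1]$.

1. $\zeta(s'|s,a)\ge-\eta\mu(s'|s,a)$ for all $s,a,s'$.
2. $|\zeta(s'|s,a)|\le\eta\mu(s'|s,a)$ for all $s,a,s'$.
3. The vectors $\zeta(\cdot|s,a)$ are independent.

Condition 2 implies condition 1. Since each row of $\zeta$ sums to zero, condition 1 is equivalent to the box $-\eta\mu\le\zeta\le\eta(1-\mu)$.

### 2.1 Basic definitions and results

Fix $f\in F_S$. It induces a mean transition matrix $M$ with rows $\mu_s$, and a random matrix $\tilde P$ with rows $\mu_s+\zeta_s$. These rows inherit each condition of Assumption 1, so until Section 5 it suffices to study Markov chains.

For a stochastic matrix $P$, put
$$
Q=(I-\alpha P)^{-1},\qquad g_y=\frac{Q(y,\cdot)}H,\qquad \bar g_s=\sum_yP(s,y)g_y,\qquad \nu=\sum_y\gamma(y)g_y .
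$$
Thus $g_y$ and $\nu$ are the occupation measures from $y$ and from $\gamma$. They are probability vectors, and $\nu^T(I-\alpha P)=\gamma^T/H$. For a fixed $c\in[0,1]^S$, put $u(y)=g_y^Tc$ and
$$
\sigma_s^2=\sum_yP(s,y)\big(u(y)-\bar g_s^Tc\big)^2,\qquad J_s=\sum_yP(s,y)\,\mathrm{KL}(g_y\,\|\,\bar g_s).
$$
Let $\nu^0$ and $\tilde\nu$ be the occupation measures of $M$ and $\tilde P$. We study
$$
\Delta=(\tilde\nu-\nu^0)^Tc,\qquad \mathcal T=\tfrac12\|\tilde\nu-\nu^0\|_1=\max_{c\in[0,1]^S}(\tilde\nu-\nu^0)^Tc .
$$
The symbol $\gtrsim$ hides a positive absolute constant.

**Definition 1.** Given $\eta,\alpha,\delta$ and a set of conditions from Assumption 1, the *optimal margin* is the infimum of all $t$ such that $\mathbb P(|\Delta|>t)\le\delta$ for every finite $S$, every $\gamma$, $M$ and $c$, and every perturbation satisfying those conditions.

We use the following known inequality.

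**Theorem 1** ([12, Theorem 6.7]). *Let $F$ be a bounded function of independent variables $X_1,\dots,X_n$, and let $F_i$ be its infimum over the $i$th variable with the others fixed. If $\sum_i(F-F_i)^2\le V$ almost surely, then $\mathbb P(F-\mathbb EF>t)\le e^{-t^2/(2V)}$ for $t>0$.*

### 2.2 Replacing one row at a time

The argument combines two facts. One row has a bounded influence, whatever the horizon (Lemma 1), and the influences of all rows sum to order at most $\sqrt H$ (Lemma 2). The first fact is a discounted form of the estimates in [9, 10].

**Lemma 1.** *Let $P$ be stochastic, and let $\nu'$ be the occupation measure of a stochastic matrix obtained by adding a vector $z$ to row $s$. Define*
$$
b_y=\alpha H\nu(s)(g_y-g_s),\qquad h_y=\alpha H\nu(s)(g_y-\bar g_s),
$$
$$
v=\sum_yz(y)b_y=\sum_yz(y)h_y,\qquad w=-\alpha\sum_yz(y)Q(y,s).
$$

1. *$\nu'=\nu+v/(1+w)$ and $\nu'(s)=\nu(s)/(1+w)$.*
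2. *$w=\sum_yz(y)\kappa(y)$, where $\kappa\ge0$ does not depend on $z$ and $\sum_yP(s,y)\kappa(y)\le1$.*
3. *$\sum_yP(s,y)|b_y(x)|\le2\nu(x)$ for every $x$, and $\sum_yP(s,y)|b_y^Tc|\le1$. The same bounds hold for $h_y$ with the right sides doubled.*

*Proof.* Part 1 is the Sherman–Morrison formula.

Let $\tau\ge0$ be the hitting time of $s$. Put $\theta(y)=\mathbb E_y\alpha^\tau$ and $N(y,x)=\mathbb E_y\sum_{t<\tau}\alpha^t\mathbf 1\{\mathbb X_t=x\}$. The Markov property gives $Q(y,x)=N(y,x)+\theta(y)Q(s,x)$, and $N(y,s)=0$. Substitute this into $Q(s,x)=\mathbf 1\{s=x\}+\alpha\sum_yP(s,y)Q(y,x)$. Taking $x=s$ and then a general $x$, we obtain
$$
\frac1{Q(s,s)}=1-\alpha\sum_yP(s,y)\theta(y)\ge\alpha\sum_yP(s,y)(1-\theta(y)),\qquad
\alpha\sum_yP(s,y)N(y,x)\le\frac{Q(s,x)}{Q(s,s)} .
$$
Since $\sum_yz(y)=0$, part 2 holds with $\kappa=\alpha Q(s,s)(1-\theta)$.

Next, $b_y(x)=\alpha\nu(s)\big[N(y,x)-(1-\theta(y))Q(s,x)\big]$. Hence
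$$
\sum_yP(s,y)|b_y(x)|\le\frac{2\nu(s)Q(s,x)}{Q(s,s)}=\frac2H\sum_y\gamma(y)\theta(y)Q(s,x)\le2\nu(x).
$$
The entries of $b_y$ sum to zero, so $|b_y^Tc|\le\frac12\|b_y\|_1$. Finally, $h_y=b_y-\sum_{y'}P(s,y')b_{y'}$. ∎

The variance estimate in the next lemma is the total variance bound of [7, 8]. The entropy estimate is in the spirit of the entropy method for random walks [13].

**Lemma 2.** *For every stochastic $P$, we have $\alpha\sum_s\nu(s)\sigma_s^2\le1/(4H)$ and $\alpha\sum_s\nu(s)J_s\le L/H$. Consequently, for $U\subseteq S$,*
$$
\alpha H\sum_{s\in U}\nu(s)\sigma_s\le\tfrac12\sqrt{H\nu(U)},\qquad
\alpha H\sum_{s\in U}\nu(s)\sqrt{J_s}\le\sqrt{HL\,\nu(U)} .
$$

*Proof.* Let $F$ be a nonnegative concave function of probability vectors. Since $g_s=(1-\alpha)e_s+\alpha\bar g_s$, we have $\alpha F(\bar g_s)\le F(g_s)$. Therefore
$$
\alpha\sum_s\nu(s)\Big[F(\bar g_s)-\sum_yP(s,y)F(g_y)\Big]\le\sum_y\big(\nu^T(I-\alpha P)\big)(y)\,F(g_y)\le\frac{\max F}H .
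$$
For $F(g)=g^Tc\,(1-g^Tc)$ the bracket equals $\sigma_s^2$. For the Shannon entropy it equals $J_s$. The remaining claims follow from the Cauchy–Schwarz inequality. ∎

For $B\subseteq S$, let $P^B$ have rows $\mu_s+\zeta_s$ for $s\in B$ and $\mu_s$ for $s\notin B$. Let $\nu^B$ be its occupation measure, and let $\mathbb E_B$ denote expectation given $(\zeta_s)_{s\in B}$. Whenever we pass from $B$ to $B\cup\{s\}$, the symbols of Lemmas 1 and 2 refer to $P=P^B$ and $z=\zeta_s$.

**Lemma 3.** *Let conditions 1 and 3 hold with $\eta\le\frac13$, and let $s\notin B$. Then $\mathbb E_Bv=0$, $\mathbb E_Bw=0$, $w\ge-\eta$, and*
$$
\mathbb E_B\Big(\frac w{1+w}\Big)^2\le\eta,\qquad \mathbb E_B\,\varphi(v)\le\sum_y\mu_s(y)\varphi(\eta h_y)\quad\text{for every convex }\varphi .
$$

*Proof.* Both $v$ and $w$ are linear in $\zeta_s$, so their means vanish. Lemma 1(2) gives $w\ge-\eta$, and hence $\mathbb E_Bw^+=\mathbb E_Bw^-\le\eta$. The quantity $(w/(1+w))^2$ is at most $w/4$ for $w\ge0$, and at most $3|w|/4$ for $-\frac13\le w\le0$. This proves the first inequality.

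The vector $q=\mu_s+\zeta_s/\eta$ is a probability vector with mean $\mu_s$, and $v=\sum_yq(y)\,\eta h_y$. Jensen's inequality proves the second. ∎

Lemma 2 concerns a single matrix, whereas replacing the rows in a fixed order involves a different matrix at every step. We avoid this difficulty by replacing them in random order, using the Margulis–Russo differentiation formula.

**Lemma 4.** *Let conditions 1 and 3 hold with $\eta\le\frac13$. Let $\Phi$ be continuous, and let $\psi\ge0$ be concave and nondecreasing. Suppose that for every $B\subseteq S$, almost surely,*
$$
\sum_{s\notin B}\mathbb E_B\big[\Phi(\nu^{B\cup\{s\}})-\Phi(\nu^B)\big]\le\psi\big(\nu^B(S\setminus B)\big).
$$
*Then $\displaystyle \mathbb E\,\Phi(\tilde\nu)-\Phi(\nu^0)\le\int_0^1\psi(r)\,\frac{dr}r$.*

*Proof.* Let $B_r$ contain each state with probability $r$, independently of the other states and of $\zeta$. The function $F(r)=\mathbb E\,\Phi(\nu^{B_r})$ is a polynomial. For $r<1$,
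$$
F'(r)=\sum_s\mathbb E\big[\Phi(\nu^{B_r\cup\{s\}})-\Phi(\nu^{B_r\setminus\{s\}})\big]
=\frac1{1-r}\,\mathbb E\sum_{s\notin B_r}\big[\Phi(\nu^{B_r\cup\{s\}})-\Phi(\nu^{B_r})\big].
$$
For $s\notin B$, Lemma 1(1) and Jensen's inequality give
$$\mathbb E_B\,\nu^{B\cup\{s\}}(s)=\nu^B(s)\,\mathbb E_B(1+w)^{-1}\ge\nu^B(s).$$
In words, perturbing the row of a state cannot reduce the expected occupation of that state. Hence
$$
\mathbb E\,\nu^{B_r}(S\setminus B_r)=(1-r)\sum_s\mathbb E\,\nu^{B_r\setminus\{s\}}(s)\le(1-r)\sum_s\mathbb E\,\nu^{B_r}(s)=1-r .
$$
The hypothesis and Jensen's inequality now give $F'(r)\le\psi(1-r)/(1-r)$. Integrating over $r$ completes the proof. ∎

We apply Lemma 4 to smoothed absolute values. Let $\Psi(r)=\sqrt{(r-r_0)^2+\lambda^2}$ with $\lambda>0$, and let
$$R(r;x)=\Psi(r+x)-\Psi(r)-\Psi'(r)x .$$
The function $R(r;\cdot)$ is convex. Moreover, $\Psi$ is 1-Lipschitz and $2\Psi(r)\Psi(r+x)\le\Psi(r)^2+\Psi(r+x)^2$. It follows that
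$$
R(r;x)\le\min\Big\{\frac{x^2}{2\Psi(r)},\,2|x|\Big\}\le\frac{|x|^{3/2}}{\sqrt{\Psi(r)}},\tag{2}
$$
$$
\Psi\Big(r+\frac x{1+w}\Big)-\Psi(r)\le\Psi'(r)x+R(r;x)+\frac{|x||w|}{1+w}\qquad(w>-1).\tag{3}
$$

## 3 Margins for a single cost

### 3.1 Upper bounds

**Theorem 2.** *Let $t>0$ and $\delta\in(0,1)$.*

1. *Under conditions 1 and 3, $\ \mathbb P(|\Delta|>t)\le6\sqrt H\,(\eta/t)^{3/2}$.*
2. *Under conditions 2 and 3, $\ \mathbb P\big(|\Delta|>5\eta H^{1/4}\sqrt{\ln(2/\delta)}\big)\le\delta$.*
3. *Under condition 1, $\ \mathcal T\le\eta H$ and $\ \mathbb P\big(|\Delta|>\eta\sqrt{H/\delta}+2\eta^2H^2\big)\le\delta$.*
4. *Under condition 2, $\ \mathcal T\le2\eta\sqrt H$.*

*Proof.* 1. The claim is trivial unless $t\le1$ and $\eta\le\frac13$. Take $\Phi(\nu)=\Psi(\nu^Tc)$ with $r_0=(\nu^0)^Tc$. By the Cauchy–Schwarz inequality and Lemma 1(3),
$$
\sum_y\mu_s(y)|h_y^Tc|^{3/2}\le\Big(\sum_y\mu_s(y)|h_y^Tc|\Big)^{1/2}\Big(\sum_y\mu_s(y)|h_y^Tc|^2\Big)^{1/2}\le\sqrt2\,\alpha H\nu(s)\sigma_s .
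$$
Apply (3) with $x=v^Tc$. The linear term has conditional mean zero. We bound the second term using (2), $\Psi\ge\lambda$ and Lemma 3. We bound the third using the Cauchy–Schwarz inequality and Lemma 3. This gives
$$
\mathbb E_B\big[\Phi(\nu^{B\cup\{s\}})-\Phi(\nu^B)\big]\le\eta^{3/2}\big(\sqrt{2/\lambda}+1\big)\,\alpha H\nu(s)\sigma_s .
$$
By Lemmas 2 and 4,
$$
\mathbb E\big[\sqrt{\Delta^2+\lambda^2}-\lambda\big]\le\eta^{3/2}\big(\sqrt{2/\lambda}+1\big)\sqrt H .
$$
Choose $\lambda=3t/4$. The variable on the left is nonnegative, and it exceeds $t/2$ when $|\Delta|>t$. Since $2(\sqrt{8/3}+1)<6$, Markov's inequality proves the claim.

2. Suppose first that $\eta\le\frac14$. Fix any matrix $\tilde P$ allowed by condition 2, and replace its row $s$ by another allowed row. The difference $z$ satisfies $|z|\le\frac83\eta\tilde P(s,\cdot)$ and $z\ge-\frac25\tilde P(s,\cdot)$. Lemma 1 at $P=\tilde P$ gives
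$$1+w\ge\tfrac35,\qquad |v^Tc|\le\tfrac83\eta\min\{1,\ \alpha H\tilde\nu(s)\sigma_s\}.$$
Since $\min\{1,x\}^2\le x$, Lemma 2 yields
$$
\sum_s\sup_z\big((\nu'-\tilde\nu)^Tc\big)^2\le\big(\tfrac{40}9\big)^2\eta^2\cdot\tfrac12\sqrt H\le10\eta^2\sqrt H .\tag{4}
$$
Apply Theorem 1 to $\Delta$ and to $-\Delta$. With probability at least $1-\delta$,
$$|\Delta-\mathbb E\Delta|\le\eta H^{1/4}\sqrt{20\ln(2/\delta)}.$$

To bound the mean, return to $P=P^B$ and $z=\zeta_s$. Here $|w|\le\eta$, so
$$
\Big|\mathbb E_B\frac{v^Tc}{1+w}\Big|=\Big|\mathbb E_B\frac{w\,v^Tc}{1+w}\Big|\le\tfrac43\eta^2\,\alpha H\nu(s)\sigma_s .
$$
Lemmas 2 and 4 with $\Phi(\nu)=\pm\nu^Tc$ give $|\mathbb E\Delta|\le\frac43\eta^2\sqrt H$. If $\eta H^{1/4}\le\frac14$, this is at most $\frac13\eta H^{1/4}$, and the claim follows. Otherwise the stated threshold exceeds 1.

3. Let $u$ and $\sigma_s$ refer to $M$. The resolvent identity gives
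$$\Delta=\alpha H\sum_s\tilde\nu(s)\,\zeta_s^Tu.\tag{5}$$
Write $\zeta_s=\eta(q-\mu_s)$ as in the proof of Lemma 3. Then $|\zeta_s^Tu|\le\eta$ and $\mathbb E(\zeta_s^Tu)^2\le\eta^2\sigma_s^2$. The first bound holds for every $c$, so $\mathcal T\le\eta H$.

Replacing $\tilde\nu$ by $\nu^0$ in (5) therefore changes the right side by at most $2\eta^2H^2$. By Minkowski's inequality and Lemma 2, the resulting expression has $L^2$ norm at most $\frac12\eta\sqrt H$. Chebyshev's inequality gives the claim.

4. We may assume $\eta\le\frac12$. At each point $P$ of the segment from $M$ to $\tilde P$, we have $|\zeta_s|\le2\eta P(s,\cdot)$. The derivative of the cost along the segment is $\alpha H\sum_s\nu(s)\zeta_s^Tu$. By Lemma 2, its absolute value is at most $2\eta\,\alpha H\sum_s\nu(s)\sigma_s\le\eta\sqrt H$. ∎

### 3.2 Lower bounds

Most of our examples are finite versions of the one-dimensional walk in a random environment studied by Sinai [14]. Let $n\ge1$, $p\in(0,\frac14]$ and $S=\{1,\dots,3n\}$. Let $\gamma$ be uniform, and let $c$ equal $0$, $\frac12$ and $1$ on the three consecutive thirds of $S$. Under $M$, the chain moves to each existing neighbour with probability $p$ and otherwise stays. Then $\nu^0=\gamma$, and the nominal cost is $\frac12$.

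Given positive random variables $X_1,\dots,X_n$ with mean 1, put $\tilde P(n+j,n+j+1)=pX_j$ and adjust the diagonal entry of that row. All other entries are unchanged. Write $W_j=X_1\cdots X_j$ and $\Lambda=36000$.

**Lemma 5.** *Let $\alpha\ge\frac12$, $Hp\ge\Lambda n^2$ and $0<t\le\frac1{24}$. Suppose that $|W_j-1|\le12t$ for all $j$, and that $|W_n-1|\ge t/3$. Then $|\Delta|>t/40$, and $\Delta$ has the sign of $W_n-1$.*

*Proof.* Define $m(1)=1$ and $p\,m(i+1)=m(i)\tilde P(i,i+1)$. Then $|m(i)-1|\le12t\le\frac12$. Moreover, $m=1$ on the first third of $S$ and $m=W_n$ on the last. Put $\pi=m/\|m\|_1$ and $\phi=\tilde\nu/m$.

Summing the identity $\alpha\tilde\nu^T(I-\tilde P)=(\gamma-\tilde\nu)^T/H$ over $\{1,\dots,i\}$ gives
$$\alpha p\,m(i+1)\,|\phi(i)-\phi(i+1)|\le\mathcal T/H .$$
Thus $\phi$ varies by at most $12n\mathcal T/(Hp)$ over $S$. Its average under $\pi$ is $1/\|m\|_1$, and $\|m\|_1\le\frac92n$. Hence $\|\tilde\nu-\pi\|_1\le54\mathcal T/\Lambda$.

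Since $\|\pi-\gamma\|_1\le24t$, the triangle inequality gives $\mathcal T\le13t$. Therefore $|(\tilde\nu-\pi)^Tc|\le27\mathcal T/\Lambda<t/100$. On the other hand,
$$\pi^Tc-\frac12=\frac{n(W_n-1)}{2\|m\|_1}$$
has absolute value at least $t/27$. ∎

**Theorem 3.** *For $\eta\in(0,1]$, $\alpha\in[\frac12,1)$ and $\delta\in(0,\frac18]$, each optimal margin is within absolute constant factors of the corresponding entry of Table 1.*

*Proof.* The upper bounds follow from Theorem 2 and $|\Delta|\le\mathcal T\le1$.

If $H<8\Lambda$, every entry is at most $8\Lambda\eta$. Start from a state of cost $\frac12$. Move to absorbing states of cost 1 and 0 with probabilities $(1+\chi\eta)/2$ and $(1-\chi\eta)/2$, where $\chi$ is a uniform sign. All three conditions hold and $\Delta=\chi\alpha\eta/2$, which suffices.

Now let $H\ge8\Lambda$, and put $n_0=\lfloor\sqrt{H/(4\Lambda)}\rfloor\ge1$. For the first row of the table we may assume $\delta H\ge\Lambda$. Indeed, the optimal margin is nonincreasing in $\delta$, and raising $\delta$ to $\Lambda/H$ changes those two entries by at most a constant factor. We treat the four cases in the order of Theorem 2.

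1. *Conditions 1 and 3.* Let
$$n=\lfloor(\delta H/\Lambda)^{1/3}\rfloor,\qquad p=\delta/n,\qquad t=\min\{\tfrac1{24},\ \eta/(2p)\}.$$
Take $X_j=1+t(Y_j-2p)$, where the $Y_j$ are independent Bernoulli variables with mean $2p$. Then $X_j\ge1-\eta$. Each diagonal entry of $M$ is at least $\frac12$ and decreases by at most $pt\le\eta/2$. Thus condition 1 holds.

Exactly one $Y_j$ equals 1 with probability at least $2\delta(1-2\delta)>\delta$. On this event, $1-t/4\le W_j\le1+t$ and $W_n\ge(1+t)(1-t/4)\ge1+t/3$. Lemma 5 gives
$$\Delta>t/40\gtrsim\min\{1,\ \eta H^{1/3}\delta^{-2/3}\}.$$

2. *Conditions 2 and 3.* Let $p=\frac14$ and
$$\ell=\min\{n_0,\lfloor\log_{16}(2/\delta)\rfloor\},\qquad m=\lfloor n_0/\ell\rfloor,\qquad n=\ell m,\qquad t=\min\{\tfrac1{24},\ \eta\ell\sqrt m\}.$$
Take $X_j=1+t\chi_j/(\ell\sqrt m)$ with independent uniform signs $\chi_j$. Condition 2 holds.

Divide the signs into $\ell$ consecutive blocks of length $m$. Call a block good if its sum is at least $\sqrt m/2$ and all its partial sums lie in $[-6\sqrt m,6\sqrt m]$. By symmetry and the Paley–Zygmund and Kolmogorov inequalities, a block is good with probability at least $\frac12(\frac3{16}-\frac1{36})>\frac1{16}$. Hence, with probability greater than $2\cdot16^{-\ell}\ge\delta$, either all blocks of $\chi$ or all blocks of $-\chi$ are good.

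On this event, the bound $|\ln(1+x)-x|\le x^2$ for $|x|\le\frac12$ gives $|\ln W_j|\le6t+t^2$ and $|\ln W_n|\ge t/2-t^2$. As $t\le\frac1{24}$, the hypotheses of Lemma 5 hold. Since $n\ge n_0/2$,
$$\ell\sqrt m=\sqrt{n\ell}\gtrsim\min\{\sqrt H,\ H^{1/4}\sqrt{\ln(2/\delta)}\},$$
so $t$ has the required order.

3. *Condition 1.* We use two examples. First let $n=\lfloor\sqrt{\delta H/\Lambda}\rfloor$, $p=\delta$ and $t=\min\{\frac1{24},\eta n/(2\delta)\}$. Take $X_j=1+t(Y-2\delta)/n$ for all $j$, with a single Bernoulli variable $Y$ of mean $2\delta$. Condition 1 holds as in case 1. When $Y=1$, we have $1\le W_j\le e^t$ and $W_n\ge1+3t/4$. Lemma 5 then gives $\Delta\gtrsim\min\{1,\eta\sqrt{H/\delta}\}$.

In the second example, a symbol from $\{1,\dots,N\}$ is drawn at each step. The state is the set of symbols seen so far, initially empty. At the first repetition, the chain enters an absorbing state of cost 1. All other states have cost 0. Under $M$ the symbols are uniform, so the nominal cost tends to 0 as $N\to\infty$.

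To define $\tilde P$, choose one symbol uniformly, once. At each step use that symbol with probability $\eta$, and a fresh uniform symbol otherwise. Then $\mathbb E\tilde P=M$ and $\tilde P\ge(1-\eta)M$. Absorption occurs no later than the second use of the chosen symbol, so the perturbed cost is always at least
$$\Big(\frac{\alpha\eta}{1-\alpha+\alpha\eta}\Big)^2\ge\tfrac19\min\{1,\eta^2H^2\}.$$
The larger of the two lower bounds has the required order.

4. *Condition 2.* Let $n=n_0$, $p=\frac14$ and $t=\min\{\frac1{24},\eta n\}$. Take $X_j=1+t\chi/n$ for all $j$, with a single uniform sign $\chi$. Lemma 5 applies for both values of $\chi$, and $t\gtrsim\min\{1,\eta\sqrt H\}$. ∎

**Remark 1.** Parts 1 and 2 of Theorem 2 do not extend to history-dependent policies. Let one state generate the symbols of case 3 through a single random row. At each symbol, let the controller either return to that state or enter the absorbing state. Condition 3 holds, but the policy that stops at the first repetition has a deviation $\gtrsim\min\{1,\eta^2H^2\}$, contrary to part 1. Similarly, a controller can simulate the walk of case 4 in its memory from one random row, which gives a deviation $\gtrsim\min\{1,\eta\sqrt H\}$ under conditions 2 and 3.

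## 4 Margins for all costs simultaneously

A bound on $\mathcal T$ applies to any number of constraints without a union bound. It also applies to running costs that depend on $\zeta$.

### 4.1 Upper bounds

**Theorem 4.** *Let $t>0$ and $\delta\in(0,1)$.*

1. *Under conditions 1 and 3,*
$$
\mathbb E\mathcal T\le5\eta(HL)^{1/3}+3\eta L\ln(eH),\qquad
\mathbb P(\mathcal T>t)\le10\sqrt{HL}\,\Big(\frac\eta t\Big)^{3/2}+5L\ln(eH)\,\frac\eta t .
$$
2. *Under conditions 2 and 3,*
$$
\mathbb E\mathcal T\le5\eta(HL)^{1/4},\qquad
\mathbb P\Big(\mathcal T>5\eta H^{1/4}\big(L^{1/4}+\sqrt{\ln(1/\delta)}\big)\Big)\le\delta .
$$

*Proof.* The claims are trivial unless $t\le1$ and $\eta\le\frac13$ in part 1, and $\eta\le\frac14$ in part 2. All the matrices $P^B$ then have the same support as $M$, almost surely. We discard the unreachable states, so that every $\nu^B$ is positive. For $\lambda\in(0,1]$, put
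$$
\Psi_x(r)=\sqrt{(r-\nu^0(x))^2+\lambda^2\nu^0(x)^2},\qquad\Phi(\nu)=\sum_x\Psi_x(\nu(x)).
$$
The Minkowski and Cauchy–Schwarz inequalities give
$$
\Phi(\nu^0)=\lambda,\qquad\Phi(\tilde\nu)\ge\sqrt{4\mathcal T^2+\lambda^2},\qquad\Psi_x(r)\ge\lambda r/\sqrt2 .\tag{6}
$$
Let $R_x$ be the remainder associated with $\Psi_x$. By (3),
$$
\mathbb E_B\big[\Phi(\nu^{B\cup\{s\}})-\Phi(\nu^B)\big]\le\sum_x\mathbb E_B R_x\big(\nu(x);v(x)\big)+\mathbb E_B\frac{\|v\|_1|w|}{1+w}.\tag{7}
$$
Pinsker's inequality gives
$$\Big(\sum_y\mu_s(y)\|h_y\|_1^2\Big)^{1/2}\le\alpha H\nu(s)\sqrt{2J_s}.\tag{8}$$

1. By Lemma 3 and (8), the last term of (7) is at most $\eta^{3/2}\alpha H\nu(s)\sqrt{2J_s}$. By Lemma 3 and the convexity of $R_x$, the first term is at most
$$\sum_{x,y}\mu_s(y)\,R_x\big(\nu(x);\eta h_y(x)\big).$$

Call a pair $(x,y)$ *small* if $g_y(x)\le2\bar g_s(x)$, and *large* otherwise. The function $r\ln r-r+1$ is at least $(r-1)^2/3$ on $[0,2]$ and at least $(r-1)/3$ on $[2,\infty)$. Hence, with the convention $0/0=0$,
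$$
\sum_{\rm small}\mu_s(y)\frac{(g_y(x)-\bar g_s(x))^2}{\bar g_s(x)}\le3J_s,\qquad
\sum_{\rm large}\mu_s(y)|g_y(x)-\bar g_s(x)|\le\min\{1,3J_s\}.\tag{9}
$$
By the linear bound in (2), the large pairs contribute at most $2\eta\,\alpha H\nu(s)\min\{1,3J_s\}$.

For the small pairs we use the last bound in (2), together with (6) and $\sum_y\mu_s(y)|h_y(x)|\le4\nu(x)$. Their contribution is at most
$$
\begin{aligned}
\frac{2^{1/4}\eta^{3/2}}{\sqrt\lambda}\sum_{\rm small}\frac{\mu_s(y)|h_y(x)|^{3/2}}{\sqrt{\nu(x)}}
&\le\frac{2^{5/4}\eta^{3/2}}{\sqrt\lambda}\sum_x\Big(\sum_{y:\,(x,y)\ \rm small}\mu_s(y)h_y(x)^2\Big)^{1/2}\\
&\le\frac{2^{5/4}\eta^{3/2}}{\sqrt\lambda}\,\alpha H\nu(s)\sqrt{3J_s}.
\end{aligned}
$$
The first step is the Cauchy–Schwarz inequality in $y$. The second is the same inequality in $x$ with weights $\bar g_s(x)$, followed by (9).

Since $2^{5/4}\sqrt3+\sqrt2<6$, Lemma 2 shows that Lemma 4 applies with
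$$\psi(r)=6\eta^{3/2}\sqrt{HLr/\lambda}+2\eta\min\{Hr,3L\}.$$
Splitting the integral of the second term at $r=1/H$ and using $3L\ge1$, we get
$$
\mathbb E\big[\sqrt{4\mathcal T^2+\lambda^2}-\lambda\big]\le12\eta^{3/2}\sqrt{HL/\lambda}+6\eta L\ln(eH).
$$
For the tail bound, take $\lambda=t$ and apply Markov's inequality at level $(\sqrt5-1)t$. For the mean, take $\lambda=4\eta(HL)^{1/3}$. If this value exceeds 1, the claim is trivial.

2. Now $|v(x)|\le2\eta\nu(x)$ and $|w|\le\eta$ by Lemma 1. The quadratic bound in (2) and (6) give
$$R_x\big(\nu(x);v(x)\big)\le\sqrt2\,\eta|v(x)|/\lambda .$$
By (8), $\|v\|_1\le\eta\,\alpha H\nu(s)\sqrt{2J_s}$. Thus the right side of (7) is at most $4\eta^2\lambda^{-1}\alpha H\nu(s)\sqrt{J_s}$. Lemmas 2 and 4 give
$$2\,\mathbb E\mathcal T\le\lambda+8\eta^2\sqrt{HL}/\lambda .$$
Taking $\lambda=3\eta(HL)^{1/4}$ proves the bound on the mean, which is again trivial if $\lambda>1$.

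Finally, for each realization choose a vector $c$ that attains the maximum defining $\mathcal T$. Replacing one row lowers $\mathcal T$ by no more than it lowers $\tilde\nu^Tc$. By (4), Theorem 1 applies to $\mathcal T$ with $V=10\eta^2\sqrt H$. ∎

### 4.2 Lower bounds

**Theorem 5.** *Let $D$ be an integer with $1\le D\le H/4$. There are chains with at most $2^{D+2}\sqrt H$ states that have the following properties.*

1. *Conditions 1 and 3 hold and $\mathbb E\mathcal T\gtrsim\min\{1,\eta(HD)^{1/3}\}$, provided that $D\le\sqrt H$.*
2. *Conditions 2 and 3 hold and $\mathbb E\mathcal T\gtrsim\min\{1,\eta(HD)^{1/4}\}$.*

*Proof.* Put $\beta=D/H$ and $\alpha'=\alpha(1-\beta)$. The horizon of $\alpha'$ is $H'=H/(1+\alpha D)\ge H/(2D)\ge2$. Take the appropriate example with independent rows from the proof of Theorem 3, for the discount factor $\alpha'$ and a level $\delta$ chosen below. It has at most $3\sqrt H$ states and nominal cost $\frac12$. Denote its data by $\gamma'$, $\tilde P'$, $c'$, and its deviation by $\Delta'$.

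Place an independent copy of this example at each internal vertex of the complete binary tree of depth $D$, and an absorbing state at each leaf. The chain starts in the root copy, and it enters every copy according to $\gamma'$. From state $i$ of a copy, it follows $\tilde P'$ with probability $1-\beta$. It moves to the right child with probability $\beta c'(i)$, and to the left child with probability $\beta(1-c'(i))$. This construction preserves the conditions of Assumption 1.

The discounted probability of leaving a copy to the right is
$$
\sum_{t\ge0}\alpha^{t+1}(1-\beta)^t\beta\,\gamma'^T(\tilde P')^tc'=\vartheta\big(\tfrac12+\Delta'\big),\qquad\vartheta=\frac{\alpha D}{1+\alpha D}.
$$
For the left child it is $\vartheta(\frac12-\Delta')$. The occupation of a leaf is the product of these factors along its path, and its nominal value is $(\vartheta/2)^D$. Since $\vartheta^D\ge e^{-2}$, summing over the leaves gives
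$$
2\,\mathbb E\mathcal T\ge e^{-2}\,\mathbb E\Big|\prod_{j=1}^D(1+\chi_jY_j)-1\Big|.\tag{10}
$$
Here the $Y_j$ are copies of $2|\Delta'|$, the $\chi_j$ are uniform signs, and all are independent.

For fixed $y\in[0,1]^D$, we have
$$\mathbb E\Big|\prod_j(1+\chi_jy_j)-1\Big|\ge\tfrac1{18}\min\{1,\|y\|_2\}.\tag{11}$$
Up to the constant, this is a special case of a result of Kontorovich [15]; we give a short proof. The left side is even and convex in each $y_j$, so it is nondecreasing in each $y_j\ge0$. It therefore suffices to prove the lower bound $r/9$ when $0<r=\|y\|_2\le\frac12$. Testing against $\sin(\sum_j\chi_jy_j/r)$ bounds the left side below by
$$\operatorname{Im}\prod_j\big(\cos(y_j/r)+\mathrm i\,y_j\sin(y_j/r)\big).$$
This product has modulus at least $e^{-1}$, because $\cos x\ge e^{-x^2}$ on $[0,1]$. Its argument $\sum_j\arctan(y_j\tan(y_j/r))$ lies in $[r/2,2r]$. Its imaginary part is thus at least $e^{-1}\sin(r/2)\ge r/9$, which proves (11).

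By (10) and (11), $\mathbb E\mathcal T\gtrsim\mathbb E\min\{1,\|Y\|_2\}$.

1. Choose $\delta=1/(8D)$. Then $\mathbb P(Y_j>t)\ge\delta$ for some
$$t\gtrsim\min\{1,\ \eta H/D,\ \eta(HD)^{1/3}\}=\min\{1,\ \eta(HD)^{1/3}\},$$
where the equality uses $D\le\sqrt H$. Some $Y_j$ exceeds $t$ with probability at least $1-e^{-1/8}$, and the claim follows.

2. Choose $\delta=\frac18$. Then $\mathbb P(Y_j>t)\ge\frac18$ for some $t\gtrsim\min\{1,\eta(H/D)^{1/4}\}$. With probability at least $\frac1{16}$, at least $D/16$ of the $Y_j$ exceed $t$. In that case $\|Y\|_2\ge t\sqrt D/4$, and the claim follows. ∎

**Remark 2.** For $D\ge\ln H$, these chains satisfy $D\gtrsim L$. The bound on the mean in Theorem 4(2) is therefore sharp for $L$ of any order between $\ln H$ and $H$. The one in Theorem 4(1) is sharp for $L$ of any order between $\ln H$ and $\sqrt H/(\ln eH)^{3/2}$, where its first term dominates. We do not claim that its second term is optimal.

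## 5 Approximations of the JCCMDP problem

### 5.1 Upper and lower bound approximations

As in [1], suppose that bounds $c^l\le\tilde c\le c^u$ and $d^{kl}\le\tilde d^k\le d^{ku}$ are known. The costs may depend on $\zeta$ in any way. Put $r_0=\max c^u-\min c^l$ and $r_k=\max d^{ku}-\min d^{kl}$. Let
$$
\mathcal Q_M=\Big\{\rho\ge0:\ \sum_a\rho(s',a)-\alpha\sum_{s,a}\rho(s,a)\mu(s'|s,a)=(1-\alpha)\gamma(s')\ \ \forall s'\Big\}.
$$
This polytope consists exactly of the vectors $\rho(s,a)=\nu^0(s)f(s,a)$ with $f\in F_S$, where $\nu^0$ is the nominal occupation measure of $f$ [2].

Let $p_0,p_1\in(\frac12,1)$, $K\ge1$ and $\delta=\min\{1-p_0,1-p_1\}$. Under conditions 1 and 3, set
$$
\varepsilon=\eta\min\Big\{H,\ \ 4H^{1/3}(K/\delta)^{2/3},\ \ 8(HL)^{1/3}\delta^{-2/3}+10L\ln(eH)/\delta\Big\}.
$$
Under conditions 2 and 3, set instead
$$
\varepsilon=\eta\min\Big\{2\sqrt H,\ \ 5H^{1/4}\sqrt{\ln(2K/\delta)},\ \ 5H^{1/4}\big(L^{1/4}+\sqrt{\ln(1/\delta)}\big)\Big\}.
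$$

**Theorem 6.** *With the convention $\min\emptyset=+\infty$, the value of (1) satisfies $\mathrm{LB}\le z^*\le\mathrm{UB}$, where*
$$
\begin{aligned}
\mathrm{UB}&=\min\{\rho^Tc^u+\varepsilon r_0:\ \rho\in\mathcal Q_M,\ \ \rho^Td^{ku}\le\xi_k-\varepsilon r_k\ \ \forall k\},\\
\mathrm{LB}&=\min\{\rho^Tc^l-\varepsilon r_0:\ \rho\in\mathcal Q_M,\ \ \rho^Td^{kl}\le\xi_k+\varepsilon r_k\ \ \forall k\}.
\end{aligned}
$$

*Proof.* Fix a policy $f$, with associated vector $\rho$, and at most $K$ deterministic cost vectors. We use either Theorem 2 with a union bound, or Theorem 4. With probability at least $1-\delta$, each of the corresponding discounted costs differs from its nominal value by at most $\varepsilon$ times its range.

Apply this once to $c^u$ and once to $(d^{ku})_k$. Every feasible $\rho$ of the first program then gives a feasible pair $(\rho^Tc^u+\varepsilon r_0,\,f)$ of (1).

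Conversely, let $(z,f)$ be feasible for (1), and apply the same statement to $c^l$ and to $(d^{kl})_k$. Two events of probability greater than $\frac12$ intersect. Hence $\rho^Tc^l-\varepsilon r_0\le z$ and $\rho^Td^{kl}-\varepsilon r_k\le\xi_k$ for all $k$. ∎

**Remark 3.** Theorem 4 also allows information on the distribution of the costs to be used. Suppose that $\mathbb P(\mathcal T>\varepsilon')\le\delta'$ for every $f$. On the event $\{\mathcal T\le\varepsilon'\}$, replacing $\tilde p$ by $\mu$ changes each realized discounted cost by at most $\varepsilon'r_k$. Let $(z,f)$ be feasible for the problem with known transition probabilities $\mu$, levels $p_0+\delta'$ and $p_1+\delta'$, and budgets $\xi_k-\varepsilon'r_k$. Then $(z+\varepsilon'r_0,f)$ is feasible for (1).

### 5.2 Bounds on gap

Suppose that the costs are deterministic, and that some $\rho^\circ\in\mathcal Q_M$ satisfies $(\rho^\circ)^Td^k\le\xi_k-\beta r_k$ for all $k$, where $\beta\ge\varepsilon$. Mix an optimizer of the lower bound program with $\rho^\circ$, giving the latter weight $2\varepsilon/(\beta+\varepsilon)$. The mixture is feasible for the upper bound program. Therefore
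$$\mathrm{UB}-\mathrm{LB}\le2\varepsilon r_0(1+1/\beta).$$

Under conditions 1 and 3, and for fixed $K$ and $\beta$, this order cannot be improved. Take $p_0=1-\delta\ge\frac78$, $\alpha\ge\frac12$, inactive constraints, and the single-action example of Theorem 3 for these conditions. With probability greater than $\delta$ its deviation is positive and large, so
$$z^*-\tfrac12\gtrsim\min\{1,\ \eta H,\ \eta H^{1/3}\delta^{-2/3}\}.$$
The instance with $\zeta=0$ has the same $\mu$ and the same costs, lies in the same box, and has $z^*=\frac12$. Any valid pair of bounds computed from these data has a gap at least as large as the difference between the two values.

For comparison, each upper bound program in [1, Section 4.1] forces the quantity denoted there by $\mathcal R_c$ to be nonnegative. In the notation of that paper, $C_{\max}-C_{\min}\ge\alpha Hr_0$. With $\zeta^l=-\eta\mu$, those programs therefore require
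$$z\ge\rho^Tc^u+\alpha^2\eta Hr_0,$$
and similarly for each constraint. Table 2 evaluates the two margins. With our constants, the improvement begins near $\alpha=0.99$.

**Table 2.** Margin divided by $\eta r_0$, rounded, for $K=1$ and $\delta=0.1$.

| $\alpha$ | 0.9 | 0.99 | 0.999 | 0.9999 |
|---|---|---|---|---|
| $\alpha^2H$ (lower estimate for [1]) | 8.1 | 98 | 998 | 9998 |
| Theorem 6, conditions 1 and 3 | 10 | 86 | 186 | 400 |

## 6 Conclusions

In the perturbation model of [1], independence of the rows raises the tolerable perturbation size for stationary policies from order $1-\alpha$ to order $(1-\alpha)^{1/3}$. Two-sided relative bounds raise it further, to order $(1-\alpha)^{1/4}$. These orders hold for every finite MDP, and one-dimensional walks show that they cannot be improved. Over the ranges in Remark 2, protecting all costs at once replaces $H$ by $H\ln|S|$. We have not determined the best constants, the sharp dependence on a moderate number $K$ of constraints, or the exact order of the second term in Theorem 4(1).
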